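\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\setenumerate{label=(\roman*)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{akthm}{Theorem (Aguiar and Kashaev)}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dall}{\mathcal{D}_{\mathrm{all}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1.}}

\title{Identification of Discrete Choice Models with Unobserved Choice Sets from Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

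\begin{document}
\maketitle

\begin{abstract}
We determine, up to two periods, how long a panel must be to identify the joint distribution of latent choice sets and choices nonparametrically. Let $h$ be the smallest length at which the choice sets can be assigned distinct feasible choice histories. The theorem of Aguiar and Kashaev requires at least $2h+1$ periods. We show that, under a weaker rank condition, $h+2$ periods suffice for generic parameter values, even though the number and identity of the sets are unknown. Fewer than $h$ periods never suffice, and for every $h$ some collection of sets needs $h+2$. With $Y$ alternatives and unrestricted choice sets, the generic threshold is $Y/\log_2Y+O(1)$, whereas the known sufficient length was $2Y+1$. If identification is required at every parameter value, the threshold is exactly $Y+1$, and the parameters are recovered in closed form.
\end{abstract}

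\section{Introduction}

This paper asks how many choices of the same decision maker (DM) are needed to identify a discrete choice model with latent choice sets. We work in the nonparametric panel model of \citet{AK}, henceforth AK. Each DM keeps one unobserved subset of $Y$ alternatives for $T$ periods. Her preferences may change over time and may depend on that subset. For every possible collection of choice sets, we find the required panel length up to two periods.

AK identify the model when the distributions of $\lfloor(T-1)/2\rfloor$ choices, one distribution for each choice set, are linearly independent. The panel is halved because their argument, which follows \citet{Hu}, needs two separate blocks of periods that each distinguish all the sets. Their sufficient condition for unrestricted choice sets is $T\geq2Y+1$. The length matters in practice, since choice sets are assumed not to change during the panel.

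We show that one block and two further periods are enough. Suppose that we try to give each choice set its own history of choices from that set, and let $h$ be the shortest history length for which this is possible. AK's condition cannot hold unless $T\geq2h+1$. We introduce a weaker rank condition and prove that, as soon as $T\geq h+2$, it holds and delivers identification for generic parameter values. Thus, the number of choice sets that the model can accommodate rises from $Y^{\lfloor(T-1)/2\rfloor}$ to $Y^{T-2}$. The constant $2$ cannot be lowered for any $h$. With unrestricted choice sets, our panel length is within one period of the shortest possible. For $100$ alternatives, it is $18$ periods in place of $201$.

The gain has a price: the result excludes a null set of parameters, and it gives no formula for them. Some exceptions are unavoidable, because AK's theorem becomes false if its blocks are lengthened by a single period. We therefore also give a result without exceptions. Choice sets with fewer than $T$ elements need no rank condition unless they lie inside a set with at least $T$ elements. It follows that the unrestricted model is identified everywhere if $T\geq Y+1$, and we show that this bound is exact.

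Apart from AK, the closest work is \citet{Kops}. For types with a known pattern of zero choice probabilities, they show that a matching of types to alternatives characterizes the generic linear independence needed to recover type shares. Our Lemma~\ref{lem:match} is the version of this fact for histories. To recover choice probabilities from several occasions they use the theorem of \citet{Kruskal}, as do \citet{AMR} for latent class models. That theorem and its generalization by \citet{LP} again need two long blocks, or about $2Y/\log_2Y$ periods for unrestricted choice sets.\footnote{With $d$ components, both criteria require the dimensions spanned in the different blocks to add up to at least $2d$. Each dimension is at most $d$, so two of them are at least $d/T$. This forces $T\geq2\log_Y(d/T)$. \citet{WY} strengthen the Lovitz--Petrov criterion for nonnegative arrays by using their zeros.} Stronger uniqueness theorems are known for generic tensors \citep{BCO,CM}. They do not apply here: at most one of our components is strictly positive, so a model with two or more choice sets lies in the null set that those theorems exclude.\footnote{For other approaches to latent choice sets, see \citet{DMMT}, \citet{BCMT}, and \citet{CGI}. \citet{CS} analyze a panel with $101$ brands. Their consistency theorem for the parameters relies on a later version of AK and assumes $\lfloor(T-3)/2\rfloor\geq Y$.}

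Our proof borrows two ideas from the geometry of tensors. The first is to compare the tangent spaces of competing decompositions, as in Terracini's lemma and \citet{CO}. The second is to compute a generic rank by moving the components to coordinate points \citep{CGG,Draisma,AOP}. What we add is a rank condition that recovers unknown supports from the tangent space, and a matching argument that verifies it for every collection of sets.

Section~\ref{sec:model} describes the model, Section~\ref{sec:id} states the results, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Model}\label{sec:model}
\subsection{Choice Sets and Preferences}

Let $\cY=\{1,\dots,Y\}$ with $Y\geq2$, and let $\Dall$ be the collection of its nonempty subsets. A DM draws a choice set $\mathbf D\in\Dall$ once. In each period $t=1,\dots,T$ she picks the element $\mathbf y_t$ of $\mathbf D$ that is best according to a random strict preference. All statements are conditional on a value of the observed covariates, which we omit from the notation.

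Let $m$ be the distribution of $\mathbf D$ and $\cD$ its support. Let $F_t(\cdot\mid D)$ be the distribution of $\mathbf y_t$ given $\mathbf D=D$. We maintain AK's first three assumptions throughout.

\begin{assumption}[Observables]\label{a:obs}
The distribution $P$ of $(\mathbf y_1,\dots,\mathbf y_T)$ is known.
\end{assumption}

\begin{assumption}[Conditional Independence]
Given $\mathbf D$, the choices $\mathbf y_1,\dots,\mathbf y_T$ are mutually independent.
\end{assumption}

\begin{assumption}[Full Support]\label{a:supp}
For all $D\in\cD$ and all $t$, $F_t(y\mid D)>0$ if and only if $y\in D$.
\end{assumption}

Since preferences may depend on $\mathbf D$, utility maximization places no other restriction on $F=(F_t)_t$. We call $\theta=(m,F)$ a \emph{structure}, and we write $\Theta(\cD)$ for the set of structures with support $\cD$.

Let $\R^D$ be the space of vectors in $\R^{\cY}$ that vanish outside $D$, and let $e_y$ be the $y$th unit vector. Define
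\[
f_{D,t}=F_t(\cdot\mid D),\qquad g_D=m(D)f_{D,T},\qquad G^k_D=f_{D,1}\otimes\dots\otimes f_{D,k}.
\]
So $g=(g_D)_{D\in\cD}$ is the joint distribution of the choice set and the last choice, and $G_D^k$ is the distribution of the first $k$ choices from $D$. The structure $\theta$ generates
\begin{equation}\label{eq:P}
P_\theta=\sum_{D\in\cD}m(D)\,G_D^T=\sum_{D\in\cD}G_D^{T-1}\otimes g_D .
\end{equation}
We use $(f_{D,t})_{D\in\cD,\,t<T}$ and $g$ as coordinates. Then $\Theta(\cD)$ is a product of open simplices. Its dimension is $p(\cD)-1$, where
\[
p(\cD)=\sum_{D\in\cD}\bigl(1+T(\abs D-1)\bigr).
\]

\subsection{Rivals and Genericity}

A \emph{rival} of $\theta$ is a structure $\theta'\neq\theta$, with any support, such that $P_{\theta'}=P_\theta$. A property holds for \emph{generic} $\theta\in\Theta(\cD)$ if it holds outside the zero set of a polynomial that does not vanish identically on $\Theta(\cD)$. It then holds on an open dense set of full Lebesgue measure. This notion is applied to each support separately, so sparse supports are not discarded as exceptions.

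The next two assumptions are imposed only where we say so.

\begin{assumption}[Linear Independence of Order $K$]\label{a:LI}
For every set $\mathcal T^*$ of $K$ periods, the arrays $\bigotimes_{t\in\mathcal T^*}f_{D,t}$, $D\in\cD$, are linearly independent.
\end{assumption}

We call such a structure \emph{$K$-independent}. Set $K_0=\lfloor(T-1)/2\rfloor$. In this language, Theorem~1 of AK reads as follows.

\begin{akthm}
Let $T\geq3$. A $K_0$-independent structure has no $K_0$-independent rival, and it can be constructed from $P$.
\end{akthm}

In general, some restriction on rivals is necessary. Suppose that $Y^T\leq2^{Y-T}$. Then each history $w\in\cY^T$ can be given its own set containing the alternatives in $w$. Let DMs with that set choose $w$ with probability close to one. The matrix with columns $G_D^T$ is then close to the identity, so any given strictly positive $P$ has a continuum of explanations of this kind.

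\section{Identification}\label{sec:id}

We first state the main result. We then relate it to AK's theorem, show that it is sharp, and turn to identification at every parameter value.

\subsection{Generic Identification of $m$ and $F$}

A \emph{matching of length $K$} assigns distinct histories $w_D\in D^K$ to the sets $D\in\cD$. Let $h(\cD)$ be the smallest $K\geq1$ for which a matching exists. Repeating the last choice gives a matching of any greater length. Also $h(\cD)\leq Y$, since each set can be given a history that lists its elements. By the theorem of \citet{Hall}, $h(\cD)\leq K$ if and only if
\begin{equation}\label{eq:hall}
\Bigl\lvert\bigcup_{D\in\cF}D^K\Bigr\rvert\geq\abs{\cF}\qquad\text{for all }\cF\subseteq\cD .
\end{equation}

\begin{lem}\label{lem:match}
Let $1\leq K\leq T$. If $K<h(\cD)$, then $\{G_D^K\}_{D\in\cD}$ is linearly dependent for every $\theta\in\Theta(\cD)$. If $K\geq h(\cD)$, then a generic $\theta\in\Theta(\cD)$ is $K$-independent.
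\end{lem}

Hence AK's theorem covers structures with support $\cD$ only if $T\geq2h(\cD)+1$.

Our rank condition involves the linearization of \eqref{eq:P}. For $t<T$, let $\delta_{D,t}\in\R^D$ be a perturbation of $f_{D,t}$ whose entries sum to zero. Let $\gamma_D\in\R^D$ be an arbitrary perturbation of $g_D$. Define
\[
J_\theta(\delta,\gamma)=\sum_{D\in\cD}\Bigl(\dot G_D^{T-1}\otimes g_D+G_D^{T-1}\otimes\gamma_D\Bigr),
\qquad
\dot G_D^k=\sum_{t=1}^kf_{D,1}\otimes\dots\otimes\delta_{D,t}\otimes\dots\otimes f_{D,k},
\]
where $\delta_{D,t}$ replaces the $t$th factor. The linear map $J_\theta$ has a domain of dimension $p(\cD)$.

\begin{assumption}[Regularity]\label{a:reg}
$T\geq3$ and the following hold.
\begin{enumerate}
\item The arrays $G_D^{T-2}$, $D\in\cD$, are linearly independent.
\item For every $z\in\cY$, if $J_\theta(\delta,\gamma)$ vanishes at all histories whose last choice is not $z$, then $\delta=0$.
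\end{enumerate}
\end{assumption}

We call such a structure \emph{regular}. Part (i) is AK's condition for a single block of $T-2$ periods. Part (ii) says that the first $T-1$ choice distributions remain identified to first order when the histories ending in any one alternative are discarded. Both parts can be checked at a given $\theta$ by computing matrix ranks.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a:obs}--\ref{a:supp} hold and $T\geq h(\cD)+2$. Then a generic $\theta\in\Theta(\cD)$
\begin{enumerate}
\item is regular;
\item has no regular rival, on any support;
\item has no rival, regular or not, whose support $\cD'$ satisfies $p(\cD')\leq p(\cD)$.
\end{enumerate}
Moreover, for every value of $F_1,\dots,F_{T-1}$, conclusion (ii) holds for generic $g$.
\end{thm}

Theorem~\ref{thm:main} identifies the number of choice sets, their composition, their probabilities, and the choice probabilities within them. It does so in two senses. The true structure is the only regular explanation of the data, which parallels AK's statement. It is also the unique explanation with the fewest parameters.

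To see why, suppose that rivals persist as we vary the true structure. Then the rival must be able to imitate small changes in the number of DMs who have set $D$ and choose $z$ in the last period. Such a change affects only histories that end in $z$. A regular rival cannot imitate it by adjusting its earlier choice probabilities, so it must reweight its own components. By linear independence and full support, this is possible only if $D$ is one of those components, with the same earlier choice probabilities.

The exceptional set does not swallow the case in which preferences are independent of choice sets. By \citet{Falmagne}, choice probabilities on $\Dall$ come from a single distribution over rankings if and only if their Block--Marschak polynomials are nonnegative. These polynomials are strictly positive at the uniform distribution over rankings. Hence structures with independent preferences fill an open subset of $\Theta(\cD)$, and (i)--(iii) hold for generic $m$ and generic period-specific distributions over rankings. In contrast, time-invariant choice probabilities are not generic. They are covered in Section~\ref{sec:every}.

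\subsection{Regularity and Choice Sets}

Regularity is weaker than AK's condition.

\begin{prop}\label{prop:weaker}
Let $T\geq3$. Every $K_0$-independent structure is regular.
\end{prop}

We can therefore enlarge AK's identified class without losing any of its members.

\begin{cor}\label{cor:class}
Let $T\geq3$. Let $\Theta^*$ consist of the $K_0$-independent structures and the regular structures that have no regular rival. Then $\theta\mapsto P_\theta$ is one-to-one on $\Theta^*$, and $\Theta^*$ contains a generic structure on every support with $h(\cD)\leq T-2$.
\end{cor}

The range of supports grows from $h(\cD)\leq K_0$ to $h(\cD)\leq T-2$. These bounds agree at $T=3$, and the second is larger for all $T\geq4$. The next result gives simple sufficient conditions.

\begin{prop}\label{prop:h}
Let $K\geq1$.
\begin{enumerate}
\item (Few Sets) If $\abs{\cD}\leq(K+1)^K$, then $h(\cD)\leq K$.
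\item (Unrestricted Sets) For every $\cD$, $h(\cD)\leq h(\Dall)=\lceil\log_Y(2^Y-1)\rceil$.
\end{enumerate}
\end{prop}

By part (i), Theorem~\ref{thm:main} covers any $9$ sets with four periods, any $64$ sets with five, and any $625$ sets with six, whatever their overlap and whatever $Y$. Part (ii) removes sparsity altogether.

\begin{cor}\label{cor:all}
If $T\geq\lceil\log_Y(2^Y-1)\rceil+2$, then Theorem~\ref{thm:main} applies to every support, and a generic $\theta\in\Theta(\Dall)$ has no rival at all.
\end{cor}

\begin{example}[Four Brands]
Let $Y=4$, and suppose that all $15$ sets occur. Assign $(y,y)$ to $\{y\}$, and assign $(y,y')$ to $\{y,y'\}$ when $y<y'$. Assign $(2,1)$, $(4,1)$, $(3,1)$, $(3,2)$, and $(4,3)$ to $\{1,2,3\}$, $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$, and $\cY$, respectively. This is a matching of length $2$, so four purchases identify the model generically. Three do not, since $p(\Dall)=66>4^3$ when $T=3$. With four purchases, AK's condition allows at most four sets.
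\end{example}

\subsection{Sharpness}

Let $T^*(\cD)$ be the smallest $T$ at which a generic $\theta\in\Theta(\cD)$ has no rival in $\Theta(\cD)$. This is the panel length needed by an analyst who is told the support.

\begin{prop}\label{prop:sharp}
The following statements hold.
\begin{enumerate}
\item For every $\cD$, $h(\cD)\leq T^*(\cD)\leq h(\cD)+2$.
\item For every $k\geq1$ and all large $Y$, there is a collection $\cD$ of $Y^k$ sets with $h(\cD)=k$ and $T^*(\cD)=k+2$.
\item For every $Y\geq2$, $h(\Dall)+1\leq T^*(\Dall)\leq h(\Dall)+2$. In particular, $T^*(\Dall)=Y/\log_2Y+O(1)$.
\end{enumerate}
\end{prop}

Thus, knowing the support would save at most two periods, and $h(\cD)+2$ cannot be replaced by $h(\cD)+1$ in Theorem~\ref{thm:main}. The next result shows that any theorem of AK's form with longer blocks must allow exceptions.\footnote{Alternating signs along a curve are a familiar source of nonidentification in mixtures; see \citet{VS}. Our example also has to respect Assumption~\ref{a:supp} with distinct supports.}

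\begin{prop}\label{prop:except}
Let $T\geq3$ and $Y=2T+2$. There are two $(K_0+1)$-independent structures with disjoint supports that generate the same $P$.
\end{prop}

\subsection{Identification at Every Parameter Value}\label{sec:every}

Call $S\in\Dall$ \emph{exposed} if $\abs S<T$ and $S$ is not contained in any member of $\cD$ that has at least $T$ elements.

\begin{thm}\label{thm:every}
Suppose that Assumptions~\ref{a:obs}--\ref{a:supp} hold.
\begin{enumerate}
\item The exposed members of $\cD$, together with $m(D)$ and $F(\cdot\mid D)$ for each of them, are recovered from $P$ in closed form. In particular, if every set in $\cD$ has fewer than $T$ elements, then $\theta$ has no rival.
\item AK's theorem remains true if linear independence is imposed only on the members of the support that are not exposed.
\item If $2\leq T\leq Y$, there are two rival structures whose sets have at most $T$ elements and whose choice probabilities do not depend on $t$.
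\end{enumerate}
Consequently, all structures are identified if and only if $T\geq Y+1$.
\end{thm}

The proof refines the triangular argument in AK's Proposition~1. Once the larger sets have been subtracted, a history that uses every element of $S$ can only come from $S$. One spare period then traces out the choice probabilities. No knowledge of $\cD$ is needed, and $Y$ plays no role. For example, if DMs consider at most three products, four periods suffice in a market of any size.

Table~\ref{tab} compares the results. The gap between the two thresholds, $Y+1$ and about $Y/\log_2Y$, relies on preferences varying over time. If $F_t$ does not depend on $t$, then $P$ has at most $\binom{Y+T-1}{T}$ distinct entries, and recovering $2^Y-1$ weights requires $T$ to grow linearly in $Y$.

\begin{table}[ht]
\centering
\caption{Panel Length with Unrestricted Choice Sets}\label{tab}
\begin{tabular}{lccccc}
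\hline\hline
Number of alternatives $Y$ & 5 & 10 & 20 & 50 & 100\\
\hline
\emph{Every structure}\\
\quad AK's Proposition 1 & 11 & 21 & 41 & 101 & 201\\
\quad Theorem~\ref{thm:every} (exact) & 6 & 11 & 21 & 51 & 101\\
\emph{Generic structures}\\
\quad Shortest panel in which AK's condition can hold & 7 & 9 & 11 & 19 & 33\\
\quad Theorem~\ref{thm:main} & 5 & 6 & 7 & 11 & 18\\
\quad Lower bound from $p(\Dall)\leq Y^T$ & 4 & 5 & 6 & 11 & 17\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

The panel length needed for generic identification with latent choice sets is determined, up to two periods, by a matching between sets and histories. This roughly halves the requirement of AK's theorem. With unrestricted sets, the threshold is $Y/\log_2Y+O(1)$ generically and $Y+1$ at every parameter value. We have not determined which of $h$, $h+1$, and $h+2$ is the exact threshold for a general support. We also leave open the extension to AK's model with Markov dependence, and the design of a fast estimator for panels as short as those in Theorem~\ref{thm:main}.

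\appendix
\section{Proofs}\label{app}

For a history $w$, let $w(t)$ be its $t$th choice, $[w]$ the set of alternatives that appear in it, and $e_w=\bigotimes_te_{w(t)}$. For $z\in\cY$ fixed, a bar over a vector in $\R^{\cY}$ means that its $z$th entry is set to zero.

We repeatedly use the following fact. Let $M$ be a matrix whose entries are polynomials on an affine space. If $M$ has full column rank at one point, then it has full column rank generically, because $\det(M^{\mathsf T}M)$ is a nonzero polynomial. Since $\Theta(\cD)$ is open in its affine hull, the point may be taken anywhere in that hull. Finitely many generic properties hold simultaneously at a generic point.

\subsection{Proof of Lemma~\ref{lem:match}}

If the arrays $G_D^K$ are independent, the matrix that has them as columns has a nonzero maximal minor. A nonzero term in the expansion of this minor selects distinct rows $w_D$ with $G_D^K(w_D)>0$. These rows form a matching, so $K\geq h(\cD)$.

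Conversely, take a matching of length $K$ and a set $\mathcal T^*$ of $K$ periods. Let DMs with set $D$ choose $w_D$ in these periods with probability one. The resulting arrays are distinct unit vectors. Replacing $f_{D,T}$ by its positive multiple $g_D$ does not affect independence and makes the entries polynomial. So independence holds generically for each $\mathcal T^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $K=T-2\geq h(\cD)$. Assumption~\ref{a:reg}(i) holds generically by Lemma~\ref{lem:match}. Fix $z\in\cY$. Let $M_z$ be the linear map that sends $(\delta,\bar\gamma)$ to the restriction of $J_\theta(\delta,\gamma)$ to histories not ending in $z$. Here $\bar\gamma_D\in\R^{D\setminus\{z\}}$. It suffices to find one point in the affine hull of $\Theta(\cD)$ at which $M_z$ is injective.

\step{1} Call a set \emph{small} if it has at most $K$ elements. We show that there is a matching of length $K$ such that
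\begin{equation}\label{eq:small}
[w_D]=D\qquad\text{for every small }D\in\cD .
\end{equation}
Choose a matching that maximizes the number of sets with $[w_D]=D$. Suppose that a small $D$ has $[w_D]\neq D$, and take $u\in D^K$ with $[u]=D$. If $u$ is unassigned, give it to $D$. If $u=w_E$, then $E\supsetneq D$. In that case $[w_E]\neq E$ and $w_D\in E^K$, so we can exchange the histories of $D$ and $E$. Either change increases the count, which is a contradiction.

\step{2} We split $M_z$ into blocks. Set $f_{D,t}=e_{w_D(t)}$ for $t\leq K$, so that $G_D^K=e_{w_D}$. Abbreviate $f_D=f_{D,T-1}$ and $\varphi_D=\delta_{D,T-1}$. For $u\in\cY^K$, let
\[
\cN(u)=\{D\in\cD:\ u\in D^K\text{ and $u$ differs from $w_D$ in exactly one period}\}.
\]
If $D\in\cN(u)$ and the difference is in period $t$, put $\beta_{D,u}=\delta_{D,t}(u(t))$. Each $\delta_{D,t}$ sums to zero, so these numbers are free coordinates for $(\delta_{D,t})_{t\leq K}$, and
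\[
\dot G_D^K=\sum_{u:\,D\in\cN(u)}\beta_{D,u}e_u-\sigma_De_{w_D},\qquad\text{where }\sigma_D=\sum_{u:\,D\in\cN(u)}\beta_{D,u}.
\]
Make the invertible change of variables $\eta_D=\bar\gamma_D-\sigma_D\bar g_D\in\R^{D\setminus\{z\}}$.

Consider the histories that begin with $u$. Arrange them in a matrix whose rows are indexed by the choice in period $T-1$ and whose columns are indexed by the last choice. On these histories, $M_z(\delta,\bar\gamma)$ equals
\begin{equation}\label{eq:block}
\sum_{D\in\cN(u)}\beta_{D,u}\,f_D\otimes\bar g_D+\varphi_C\otimes\bar g_C+f_C\otimes\eta_C .
\end{equation}
Here $C$ is the set with $w_C=u$, and the last two terms are absent if there is no such set. Note that $C\notin\cN(u)$.

Each of the unknowns $\beta_{D,u}$, $\varphi_D$, $\eta_D$ enters exactly one of the matrices \eqref{eq:block}. So $M_z$ is block diagonal, with one block for each $u$. The blocks are polynomial in $((f_D)_D,g)$. It is therefore enough to show that each block is injective at some value of $((f_D)_D,g)$, and this value may depend on $u$.

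\step{3} Fix $u$ and an alternative $a\in[u]$. We assign a row other than $a$ to each $D\in\cN(u)$. If $w_D$ differs from $u$ in period $t$, let
\[
\rho(D)=\begin{cases}w_D(t)&\text{if }w_D(t)\neq a,\\ u(t)&\text{if }w_D(t)=a.\end{cases}
\]
In both cases $\rho(D)\in D\setminus\{a\}$. For $y\neq a$, let $\cR_y$ consist of the sets $D\in\cN(u)$ with $\rho(D)=y$, together with $C$ if $C$ exists and contains $y$. This collection has three properties.
\begin{enumerate}[label=(\alph*)]
\item \emph{Each member has at least two elements.} Indeed, each member contains $[u]\cup\{y\}$, and hence $a$ and $y$.
\item \emph{There are at most $K+1$ members.} Suppose that $\rho(D)=y$ and $w_D$ differs from $u$ in period $t$. Then $w_D(t)=y$ if $u(t)\neq y$, and $w_D(t)=a$ if $u(t)=y$. So $t$ determines $w_D$, and hence $D$. This gives at most $K$ sets besides $C$.
\item \emph{At most one member is small.} By the argument in (b), every member $D$, including $C$, has $[w_D]\subseteq[u]\cup\{y\}\subseteq D$. By \eqref{eq:small}, a small member must equal $[u]\cup\{y\}$.
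\end{enumerate}

It follows that any $j\geq1$ members of $\cR_y$ have a union with at least $j+1$ elements. For $j=1$ this is (a). For $j=2$, two distinct sets with at least two elements each have a union with at least three. For $j\geq3$, by (c) two of the members have at least $K+1$ elements each. They are distinct, so their union has at least $K+2$ elements, and $K+2\geq j+1$ by (b).

Deleting $z$ removes at most one element from each union. By Hall's theorem, there are distinct alternatives $q_D\in D\setminus\{z\}$, $D\in\cR_y$. The vectors $\bar g_D$, $D\in\cR_y$, are linearly independent when each $g_D$ is a positive multiple of $e_{q_D}$. So they are independent for generic $g$.

\step{4} Choose $g$ so that this independence holds for all $y\neq a$. Set $f_D=e_{\rho(D)}$ for $D\in\cN(u)$, and set $f_C=e_a$, which is allowed because $a\in[u]\subseteq C$. Suppose that \eqref{eq:block} vanishes. Its row $y\neq a$ reads
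\[
\sum_{D\in\cN(u):\,\rho(D)=y}\beta_{D,u}\,\bar g_D+\varphi_C(y)\,\bar g_C=0,
\]
where $\varphi_C(y)=0$ if $y\notin C$. By Step 3, all the coefficients are zero. Hence $\beta_{D,u}=0$ for all $D\in\cN(u)$, and $\varphi_C$ vanishes outside $a$. Since $\varphi_C$ sums to zero, $\varphi_C=0$. Row $a$ then gives $\eta_C=0$. So the block is injective.

As $u$ and $z$ were arbitrary, Assumption~\ref{a:reg}(ii) holds generically. \qed

\subsection{Proof of the Remaining Parts of Theorem~\ref{thm:main}}

Let $H_\theta$ be the range of $J_\theta$. The derivative of $\theta\mapsto P_\theta$ on $\Theta(\cD)$ is the restriction of $J_\theta$ to the perturbations with $\sum_{D,y}\gamma_D(y)=0$. Also $J_\theta(0,g)=P_\theta$. So $H_\theta$ is spanned by $P_\theta$ and the range of this derivative. Note that
\begin{equation}\label{eq:inH}
G_D^{T-1}\otimes e_z\in H_\theta\qquad\text{for all }D\in\cD\text{ and }z\in D .
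\end{equation}

We need two lemmas. The first is a real version of the argument behind Terracini's lemma.

\begin{lem}\label{lem:terr}
Let $U$ and $V$ be open semialgebraic subsets of real affine spaces, and let $\phi:U\to\R^N$ and $\psi:V\to\R^N$ be polynomial maps. For generic $\xi\in U$, every $\zeta\in V$ with $\psi(\zeta)=\phi(\xi)$ satisfies
\[
\operatorname{range}d\phi(\xi)\subseteq\operatorname{range}d\psi(\zeta).
\]
\end{lem}

\begin{proof}
We use four standard facts \citep[Chapters 2, 6, and 7]{vdD}. Sets defined from polynomial equalities and inequalities by quantifiers and logical connectives are semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic function on a nonempty open set is $C^1$ on a nonempty open subset. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

The set of $\xi$ at which the conclusion fails is semialgebraic. If it had an interior point, we could select a violating $\zeta(\xi)$ that is $C^1$ on a nonempty open set. Differentiating $\phi(\xi)=\psi(\zeta(\xi))$ would give the inclusion there, a contradiction.
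\end{proof}

In the next lemma, primes denote objects that belong to $\theta'$.

\begin{lem}\label{lem:rigid}
Let $\theta\in\Theta(\cD)$ be regular. Then $\dim H_\theta=p(\cD)$. Moreover, suppose that $\theta'\in\Theta(\cD')$ satisfies $P_{\theta'}=P_\theta$, and that for each $E\in\cD'$ there is $z\in\cY$ with $G'^{\,T-1}_E\otimes e_z\in H_\theta$. Then $\theta'=\theta$.
\end{lem}

\begin{proof}
The arrays $G_D^{T-1}$ are independent, because their marginals $G_D^{T-2}$ are. If $J_\theta(\delta,\gamma)=0$, then $\delta=0$ by Assumption~\ref{a:reg}(ii), and then $\gamma=0$ by independence. This proves the first claim.

Take $E\in\cD'$ and write $G'^{\,T-1}_E\otimes e_z=J_\theta(\delta,\gamma)$. The left side vanishes at all histories not ending in $z$, so $\delta=0$. At the histories ending in $z$ we obtain
\[
G'^{\,T-2}_E\otimes f'_{E,T-1}=\sum_{D\in\cD}\gamma_D(z)\,G_D^{T-2}\otimes f_{D,T-1}.
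\]
By Assumption~\ref{a:reg}(i), for each $D\in\cD$ there is a linear functional $\ell_D$ that equals one at $G_D^{T-2}$ and zero at $G_{B}^{T-2}$ for all other $B\in\cD$. Applying it gives
\[
\ell_D\bigl(G'^{\,T-2}_E\bigr)\,f'_{E,T-1}=\gamma_D(z)\,f_{D,T-1}.
\]
If $\gamma_D(z)\neq0$, then comparing the supports of the two sides gives $D=E$. Some $\gamma_D(z)$ is nonzero, so $E\in\cD$ and $G'^{\,T-1}_E=\gamma_E(z)G_E^{T-1}$. Both arrays sum to one, so they are equal. Taking marginals gives $f'_{E,t}=f_{E,t}$ for all $t<T$.

Put $g'_D=0$ for $D\in\cD\setminus\cD'$. Then $P_{\theta'}=P_\theta$ becomes $\sum_{D\in\cD}G_D^{T-1}\otimes(g_D-g'_D)=0$. Hence $g'=g$, and in particular $\cD'=\cD$.
\end{proof}

\step{1} Apply Lemma~\ref{lem:terr} to the map $\theta\mapsto P_\theta$, with $U=\Theta(\cD)$ and $V=\Theta(\cD')$, for each of the finitely many supports $\cD'$. Together with part (i), this shows that a generic $\theta\in\Theta(\cD)$ is regular and that
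\begin{equation}\label{eq:incl}
H_\theta\subseteq H_{\theta'}\qquad\text{for every rival $\theta'$ of $\theta$.}
\end{equation}
Fix such a $\theta$.

\step{2} Suppose that $\theta'$ is a regular rival. By \eqref{eq:inH} and \eqref{eq:incl}, $G_D^{T-1}\otimes e_z\in H_{\theta'}$ for all $D\in\cD$ and $z\in D$. Lemma~\ref{lem:rigid}, with the roles of the two structures exchanged, gives $\theta=\theta'$. This contradiction proves (ii).

\step{3} Suppose that $\theta'\in\Theta(\cD')$ is a rival with $p(\cD')\leq p(\cD)$. Then $\dim H_{\theta'}\leq p(\cD')\leq\dim H_\theta$, so \eqref{eq:incl} is an equality. By \eqref{eq:inH} for $\theta'$, Lemma~\ref{lem:rigid} applies and gives $\theta'=\theta$. This contradiction proves (iii).

\step{4} Finally, fix $F_1,\dots,F_{T-1}$ and apply Lemma~\ref{lem:terr} with $\phi(g)=\sum_DG_D^{T-1}\otimes g_D$. The range of $d\phi$ and $\phi(g)$ together span all the arrays in \eqref{eq:inH}. So for generic $g$, these arrays belong to $H_{\theta'}$ for every rival $\theta'$. This is all that Step 2 used. \qed

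\subsection{Proof of Proposition~\ref{prop:weaker} and Corollary~\ref{cor:class}}

Let $\theta$ be $K_0$-independent. Assumption~\ref{a:reg}(i) holds because $K_0\leq T-2$. Put
\[
A_D=G_D^{K_0},\qquad B_D=f_{D,K_0+1}\otimes\dots\otimes f_{D,T-1},
\]
and let $\dot A_D$ and $\dot B_D$ be their derivatives in the direction $\delta$. The second block has at least $K_0$ periods, so both $\{A_D\}$ and $\{B_D\}$ are independent. Suppose that $J_\theta(\delta,\gamma)$ vanishes at all histories not ending in $z$. That is,
\begin{equation}\label{eq:AB}
\sum_D\bigl(\dot A_D\otimes B_D\otimes\bar g_D+A_D\otimes\dot B_D\otimes\bar g_D+A_D\otimes B_D\otimes\bar\gamma_D\bigr)=0 .
\end{equation}
The set $\{z\}$ contributes nothing and has $\delta_{\{z\},t}=0$, so we drop it if it is present. Then $\bar g_D\neq0$ for all remaining $D$.

Apply to the second block a functional that equals one at $B_D$ and zero at the other $B_E$. This shows that $\dot A_D=\sum_E\alpha_{ED}A_E$ for some numbers $\alpha_{ED}$. Symmetrically, $\dot B_D=\sum_E\beta_{ED}B_E$. For $E\neq D$, the coefficient of $A_E\otimes B_D$ in \eqref{eq:AB} gives
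\[
\alpha_{ED}\,\bar g_D+\beta_{DE}\,\bar g_E=0 .
\]
So $\alpha_{ED}$ and $\beta_{DE}$ are both zero or both nonzero. In the second case $D\setminus\{z\}=E\setminus\{z\}$, which means that $\{D,E\}=\{S,S\cup\{z\}\}$ for some $S$ not containing $z$.

Consider such a pair. By what we have just shown, $\dot A_S$ is a combination of $A_S$ and $A_{S\cup\{z\}}$. At the history $(z,\dots,z)$, the arrays $\dot A_S$ and $A_S$ vanish while $A_{S\cup\{z\}}$ does not. So $\alpha_{S\cup\{z\},S}=0$, and likewise $\beta_{S\cup\{z\},S}=0$. One of these two numbers is $\alpha_{ED}$ or $\beta_{DE}$, so the second case cannot occur.

Thus $\dot A_D$ and $\dot B_D$ are multiples of $A_D$ and $B_D$. Their entries sum to zero, so they vanish. Their one-period marginals are the vectors $\delta_{D,t}$, and hence $\delta=0$. This proves the proposition.

For the corollary, note that all members of $\Theta^*$ are regular. If two of them were rivals, each would have a regular rival, so both would be $K_0$-independent. This contradicts AK's theorem. The last claim follows from Theorem~\ref{thm:main}(i)--(ii). \qed

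\subsection{Proof of Proposition~\ref{prop:h} and Corollary~\ref{cor:all}}

If every member of $\cF$ has at most $K$ elements, then each has a history $w$ with $[w]=D$, and these histories are distinct. So any $\cF$ that violates \eqref{eq:hall} contains a set with at least $K+1$ elements.

\emph{(i).} The union in \eqref{eq:hall} for such an $\cF$ has at least $(K+1)^K\geq\abs{\cD}$ elements. So there is no violation.

\emph{(ii).} A matching for $\Dall$ restricts to any $\cD$, and it requires $Y^K\geq2^Y-1$. Suppose that this inequality holds. For $\cF\subseteq\Dall$, let $\Delta(\cF)=\abs{\cF}-\abs{\bigcup_{D\in\cF}D^K}$. Then
\[
\Delta(\cF\cup\cF')+\Delta(\cF\cap\cF')\geq\Delta(\cF)+\Delta(\cF').
\]
Hence the union $\cF^*$ of all maximizers of $\Delta$ is a maximizer. It is invariant under permutations of $\cY$. If $\Delta(\cF^*)>0$, then $\cF^*$ contains a set with more than $K$ elements, and therefore all sets of that size. The corresponding union is $\cY^K$, so $\Delta(\cF^*)\leq2^Y-1-Y^K\leq0$, a contradiction. Thus \eqref{eq:hall} holds.

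The corollary follows from (ii) and Theorem~\ref{thm:main}, since $p(\cD')\leq p(\Dall)$ for every $\cD'$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The upper bounds follow from Theorem~\ref{thm:main}(iii). For the lower bounds we use two observations.

First, if $T<h(\cD)$, then by Lemma~\ref{lem:match} every $\theta\in\Theta(\cD)$ admits a nontrivial relation $\sum_D\alpha_DG_D^T=0$. Summing the entries gives $\sum_D\alpha_D=0$. So replacing $m$ by $m+\varepsilon\alpha$ gives a rival for every small $\varepsilon\neq0$. This proves (i).

Second, suppose that $p(\cD)>Y^T$. Then the derivative of $\theta\mapsto P_\theta$ has a nontrivial kernel everywhere. At a generic point its rank is maximal, and hence locally constant. By the constant rank theorem, such a point has a continuum of rivals in $\Theta(\cD)$.

\emph{(ii).} Each $w\in\cY^k$ has at least $\binom{Y-k}{k+1}$ sets of size $Y-k-1$ that contain $[w]$. For large $Y$ this number is at least $Y^k$, so we can pick a different such set for each $w$. The resulting collection has $Y^k$ members and a matching of length $k$, so $h(\cD)=k$. For $T\in\{k,k+1\}$ and large $Y$,
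\[
p(\cD)=Y^k\bigl(1+T(Y-k-2)\bigr)>Y^T .
\]
Together with (i), this gives $T^*(\cD)=k+2$.

\emph{(iii).} Let $d=2^Y-1$ and $h=h(\Dall)$. We need only exclude $T=h$. The average size of a nonempty set exceeds $Y/2$. If $Y\geq5$, then $d>Y^2$, so $h\geq3$. Using $d>Y^{h-1}$, we obtain
\[
p(\Dall)>d\bigl(1+3(Y/2-1)\bigr)\geq dY>Y^h .
\]
For $Y=2,3,4$ we have $h=2$, and $p(\Dall)$ equals $5$, $17$, and $49$, respectively. Each of these exceeds $Y^2$. \qed

\subsection{Proof of Proposition~\ref{prop:except}}

For $j\in\cY$, let $D_j=\cY\setminus\{j\}$ and
\[
f_j(y)=\frac1Y\Bigl(1-\cos\frac{2\pi(y-j)}{Y}\Bigr).
\]
This is a probability vector with support $D_j$. Let the first structure be uniform on the sets $D_j$ with $j$ even, and the second uniform on those with $j$ odd. In both, let $F_t(\cdot\mid D_j)=f_j$ for all $t$.

For any history $w$, the product $\prod_tf_j(w(t))$ is a linear combination of the terms $e^{2\pi\mathrm ijr/Y}$ with $\abs r\leq T$, with coefficients that do not depend on $j$. Also $(-1)^j=e^{2\pi\mathrm ij(T+1)/Y}$, and $T+1+r$ is never a multiple of $Y=2T+2$. Hence $\sum_j(-1)^jf_j^{\otimes T}=0$, and the two structures generate the same $P$.

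Any three of the vectors $f_j$ are independent. Indeed, restricting them to the three corresponding alternatives gives a $3\times3$ matrix with zero diagonal and positive entries elsewhere, and its determinant is positive.

Fix one of the $T+1$ sets of either structure, say $D_j$, and let $K=K_0+1$. Since $2K\geq T$, we can divide the other $T$ sets into $K$ groups of at most two. For each group, take a functional that equals one at $f_j$ and vanishes at the vectors of that group. The tensor product of these functionals equals one at $f_j^{\otimes K}$ and zero at the other $T$ arrays. So both structures are $K$-independent. \qed

\subsection{Proof of Theorem~\ref{thm:every}}

\emph{(i).} A set $S$ with $\abs S<T$ fails to be exposed if and only if $P(w)>0$ for some history $w$ that consists of $T$ distinct alternatives and has $S\subseteq[w]$. So $P$ determines which sets are exposed. Also, every member of $\cD$ that contains an exposed set is exposed.

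We proceed by downward induction on the size of an exposed set $S$. Suppose that the exposed members of $\cD$ larger than $S$ have been recovered, along with their parameters. For histories with $[w]=S$, we can then compute
\[
R_S(w)=P(w)-\sum_{D\in\cD:\,D\supsetneq S}m(D)\prod_{t=1}^TF_t(w(t)\mid D).
\]
By \eqref{eq:P}, $R_S(w)=0$ if $S\notin\cD$, and $R_S(w)=m(S)\prod_tF_t(w(t)\mid S)>0$ if $S\in\cD$. This reveals whether $S\in\cD$.

Suppose that $S\in\cD$, and fix $t$. Since $\abs S\leq T-1$, we can choose entries $w_{-t}$ for the other periods that use exactly the alternatives in $S$. Let $(y,w_{-t})$ be the history with $y$ in period $t$. For $y\in S$,
\[
F_t(y\mid S)=\frac{R_S(y,w_{-t})}{\sum_{y'\in S}R_S(y',w_{-t})}.
\]
Then $m(S)=R_S(w)/\prod_tF_t(w(t)\mid S)$ for any $w$ with $[w]=S$.

These formulas use only $P$, so every rival has the same exposed members with the same parameters. If all members of $\cD$ have fewer than $T$ elements, then they are all exposed. Their probabilities sum to one, so there is no rival.

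\emph{(ii).} Subtract the contribution of the exposed members from $P$. If anything remains, normalize it. The result is generated by the remaining members, and AK's theorem applies to it.

\emph{(iii).} Let $U=\{1,\dots,T\}$. For a vector $c$ that is positive on $U$, let $c_D$ agree with $c$ on $D$ and vanish elsewhere. For $w\in U^T$, inclusion--exclusion gives
\[
\sum_{\emptyset\neq D\subseteq U}(-1)^{T-\abs D}c_D^{\otimes T}(w)
=\prod_{t=1}^Tc(w(t))\sum_{D:\,[w]\subseteq D\subseteq U}(-1)^{T-\abs D}
=\begin{cases}\prod_{y\in U}c(y)&\text{if }[w]=U,\\0&\text{otherwise.}\end{cases}
\]
The right side is the same for $c=(2,1,1,\dots,1)$ and $c'=(1,2,1,\dots,1)$. Let $\mathcal E$ and $\mathcal O$ collect the nonempty $D\subseteq U$ for which $T-\abs D$ is even and odd, respectively. Then
\[
\sum_{D\in\mathcal E}c_D^{\otimes T}+\sum_{D\in\mathcal O}(c'_D)^{\otimes T}
=\sum_{D\in\mathcal E}(c'_D)^{\otimes T}+\sum_{D\in\mathcal O}c_D^{\otimes T}.
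\]
After division by the common total mass, each side has the form \eqref{eq:P}, with time-invariant choice probabilities and with support $\mathcal E\cup\mathcal O$. The two structures differ in $F(\cdot\mid U)$ and in $m(\{1\})$, so they are rivals.

Finally, if $T\geq Y+1$, then part (i) applies to every structure. If $2\leq T\leq Y$, then part (iii) gives a pair of rivals. If $T=1$, then the set $\{1,2\}$ cannot be distinguished from a mixture of $\{1\}$ and $\{2\}$. \qed

\end{document}
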